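# On the Power of One Extra Facility in Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-Facility Location games without money, in which each of $n$ agents reports a location and pays her distance to the nearest facility. Fotakis and Tzamos proved that for $K\ge3$, no deterministic anonymous strategyproof mechanism on the line has a bounded approximation ratio. We show that this theorem cannot be improved by even one facility. For every $K\ge 2$ and every $n$, we construct a deterministic anonymous strategyproof mechanism that opens at most $K+1$ facilities. Against the optimum with $K$ facilities, its ratio is at most $8$ for the maximum cost and at most $4n$ for the social cost. The same holds on every star, and on every finite network once $K$ exceeds a constant that depends on the network.

The mechanism depends only on the set of reported locations, and it uses a fixed coordinate system. We prove that the first feature forces the second. On the line, if a deterministic strategyproof mechanism depends only on the set of reports and commutes with translations, then with any fixed number of facilities, its ratio against the 3-facility optimum is at least exponential in $n$.

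## 1 Introduction

In a *$K$-Facility Location game*, $n$ agents report points of a metric space, and a mechanism chooses where to open $K$ facilities. The cost of an agent is the distance from her true location to the nearest facility. The mechanism cannot use payments, and it must be *strategyproof*: no false report may lower the cost of the agent who makes it. Subject to this, it should approximate the optimal *maximum cost* or the optimal *social cost*, which is the sum of the costs.

**Previous Work.** For one facility on the line, the median is strategyproof and minimizes the social cost [16]. For two facilities, the Two-Extremes mechanism of Procaccia and Tennenholtz [17] has ratio $2$ for the maximum cost and $n-2$ for the social cost. Lu et al. [14] proved a linear lower bound on the social cost ratio of deterministic mechanisms. Fotakis and Tzamos [7] showed that $n-2$ is optimal for $n\ge5$, through a characterization later refined in [13].

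Beyond this case, [7] proves two impossibility theorems. Every deterministic anonymous strategyproof mechanism for $K\ge3$ facilities on the line has an unbounded ratio. So does every deterministic strategyproof mechanism for two facilities on a star with three branches.

Positive results for more facilities have mostly relied on randomization. On the line, the Equal Cost mechanism [8] is strategyproof in expectation for every $K$, with ratio $2$ for the maximum cost and $n$ for the social cost. Constant social cost ratios are known in expectation for two facilities [14, 15] and, on the line, for three [2, 12].

**Motivation and Contribution.** The hard instances in [7] have only $K+1$ agents, so one more facility would serve them at no cost. This says little about larger instances. With many agents, the same obstruction might be planted in many clusters at once, and one could expect the number of extra facilities to grow with $K$. We ask how many facilities a deterministic mechanism needs in order to compete with the $K$-facility optimum.

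Our main result is that $K+1$ facilities suffice on the line and on every star, and that they give ratio $8$ for the maximum cost (Theorem 3.1). Together with [7], this determines the number exactly for anonymous mechanisms on the line, for every $K\ge3$ (Corollary 3.2). We are not aware of a published deterministic strategyproof mechanism that has a bounded ratio for all $K$ with $K+O(1)$ facilities.

The mechanism bisects an interval when the agents *outside* it form few clusters at the scale of the interval. Each agent then goes to the nearest division point. A tiny cluster that lies halfway between two division points would use both, and this could double the number of facilities. To prevent it, we also offer the midpoint of an interval when all agents in the interval prefer it to the endpoints. An agent who vetoes the midpoint uses an endpoint, so the second facility can be charged to her.

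Like Two-Extremes, our mechanism depends only on the set of reports. Unlike Two-Extremes, it does not commute with translations. We show that mechanisms with both properties have a ratio at least exponential in $n$ against three facilities, for any fixed number of facilities that they open (Theorem 6.1). Finally, we extend the construction to finite networks, for sufficiently large $K$ (Theorem 7.1).

**Other Related Work.** The closest technique appears in the deterministic mechanism of [6] for the line with a uniform opening cost and no bound on the number of facilities. It uses a hierarchical partition into intervals, an idea from online facility location [1]. Describing a strategyproof mechanism by the options it offers is standard [3, 7, 14].

*Other Relaxations.* Earlier papers restrict which facility an agent may use [6], assume perturbation stable instances [5], or measure the error additively [10]. Resource augmentation has been studied in the form of extra capacity [4, 19] and of a larger space for the facilities [9, 11]. We keep the costs and the instances of [7], and change only the number of facilities.

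## 2 Notation, Definitions, and Preliminaries

**Metric Spaces.** A *star* consists of half-lines, its *branches*, glued at a common origin, with the path metric $d$. The line is the star with two branches. For a finite set $T$ and $\delta>0$, let $\nu(T,\delta)$ be the least number of sets of diameter *strictly less* than $\delta$ that cover $T$. In particular, $\nu(\emptyset,\delta)=0$.

**Mechanisms.** An *instance* is a tuple $\vec x=(x_1,\dots,x_n)$ of locations. A mechanism $F$ maps it to a finite nonempty set $F(\vec x)$ of facilities. All mechanisms below are deterministic. A mechanism is:

- *anonymous* if permuting the reports does not change its outcome;
- *set-based* if its outcome depends only on $S=\{x_1,\dots,x_n\}$, in which case it is anonymous and we write $F(S)$;
- *translation-invariant*, on the line, if adding $t$ to every report adds $t$ to every facility.

**Strategyproofness.** $F$ is *strategyproof* if $d(x_i,F(\vec x))\le d(x_i,F(\vec x_{-i},y))$ for all $\vec x$, $i$ and $y$. In that case, agents who share a location cannot gain by a joint deviation either, as one sees by changing their reports one at a time. This is the *partial group strategyproofness* of [14].

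**Approximation Ratio.** Let $\mathrm{OPT}^{\max}_K(\vec x)$ and $\mathrm{OPT}^{\mathrm{sum}}_K(\vec x)$ be the optimal maximum cost and social cost with $K$ facilities. A mechanism has *ratio $\rho$ against $K$ facilities* for an objective if its cost is always at most $\rho$ times the corresponding optimum. As in [7], the ratio is *bounded* if $\rho$ depends only on $n$ and $K$. The ratios for the two objectives are within a factor $n$ of each other, so boundedness means the same for both.

We use the following result only to show that our construction is tight.

**Theorem 2.1 ([7, Sections 7 and 8]).**

(a) *For $K\ge3$ and $n\ge K+1$, no anonymous strategyproof mechanism on the line that opens $K$ facilities has a bounded ratio against $K$ facilities.*

(b) *For $n\ge3$, no strategyproof mechanism on the star with three branches that opens two facilities has a bounded ratio against two facilities.*

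## 3 A Strategyproof Mechanism with $K+1$ Facilities: Outline

We first state the main result and its consequence, and then define the mechanism.

**Theorem 3.1.** *Let $K\ge2$. On the line, and on every star, there is a set-based strategyproof mechanism, for any number $n$ of agents, that opens at most $K+1$ facilities. Its ratio against $K$ facilities is at most $8$ for the maximum cost and at most $4n$ for the social cost.*

Combining this with Theorem 2.1 gives the following.

**Corollary 3.2.** *For $K\ge3$ and $n\ge K+1$, the least number of facilities with which an anonymous strategyproof mechanism on the line has a bounded ratio against $K$ facilities is exactly $K+1$. The same holds for $K=2$ and $n\ge3$ on the star with three branches, with or without anonymity.*

### 3.1 Cells

A *cell* is an open interval $(j2^t,(j+1)2^t)$ on a branch, where $j\ge0$ and $t$ are integers. We write $|c|$ for the length of a cell $c$. Its midpoint divides it into two cells, its *children*, and $c$ is their *parent*. Any two cells are nested or disjoint.

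The *core* of $c=(l,r)$ is its open middle half,
$$\mathrm{core}(c)=\big(l+|c|/4,\ r-|c|/4\big).$$
It consists of the points that are strictly closer to the midpoint than to both endpoints. The *flanks* of $c$ are $(l,\,l+|c|/4]$ and $[r-|c|/4,\,r)$.

**Definition 3.3.** With respect to a finite set $S$, a cell $c$ is:

- *active* if $\nu(S\setminus c,\,|c|/8)\le K-1$;
- *rich* if $\nu(S\setminus c,\,|c|/8)\le K-2$;
- *crowded* if $S\setminus\mathrm{core}(c)$ cannot be covered by at most $K$ sets, each of which is a flank of $c$ or has diameter less than $|c|/8$;
- *split* if it is active and not crowded;
- *eligible* if $\nu(S\setminus c,\,|c|/4)\le K-1$ or its parent is rich;
- *cut* if it is split, or if it is eligible and its flanks contain no point of $S$.

The split cells form the basic partition. The second way of being cut is the unanimous vote for the midpoint.

**Proposition 3.4.**

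(a) *A cell that is cut for $S$ is cut for every subset of $S$.*

(b) *Whether $c$ is eligible depends only on $S\setminus c$. Whether it is cut depends only on $S\setminus\mathrm{core}(c)$.*

(c) *Active cells and cut cells are eligible. The parent of an eligible cell is split.*

(d) *Every sufficiently long cell is split.*

*Proof.* Parts (a) and (b) and the first sentence of (c) follow directly from the definitions. Part (d) holds as soon as $|c|>8\,\mathrm{diam}(S)$, because $K\ge2$.

Now let $c$ be eligible, with parent $Q$. If $Q$ is rich, then it is active. Moreover, the $K-2$ sets that cover $S\setminus Q$, together with the two flanks of $Q$, show that $Q$ is not crowded.

Otherwise, $S\setminus c$ is covered by $K-1$ sets of diameter less than $|c|/4=|Q|/8$, so $Q$ is active. Since $c\setminus\mathrm{core}(Q)$ is a flank of $Q$, adding this flank shows that $Q$ is not crowded. ∎

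### 3.2 The Mechanism

By Proposition 3.4(c), the parent of a cut cell is cut. By (d), every uncut cell lies in a maximal uncut cell, which we call a *hole*. The *menu* $O(S)$ is the set of all points that lie in no uncut cell. Holes are open and pairwise disjoint, so their endpoints belong to the menu.

> **Bisection.** Let $S$ be the set of reports. Assign each $x\in S$ to a nearest point of $O(S)$, and open a facility at every assigned point.

Thus a report in the menu is assigned to itself, and a report in a hole is assigned to the nearer endpoint of that hole. A report at the midpoint of a hole is assigned to the endpoint that the hole shares with its parent.

Bisection is set-based, and the cost of a truthful agent at $x$ is $d(x,O(S))$. Theorem 3.1 follows from Lemma 4.2 (strategyproofness), Lemma 4.3 (ratio) and Lemma 5.4 (number of facilities).

## 4 Strategyproofness and Approximation Ratio

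By Proposition 3.4(a), additional reports can only shrink the menu:
$$T\subseteq S\quad\Longrightarrow\quad O(S)\subseteq O(T).\tag{1}$$
We next show that no agent removes her own best option.

**Lemma 4.1.** *For every $x\in S$, we have $d(x,O(S\setminus\{x\}))=d(x,O(S))$.*

*Proof.* Let $T=S\setminus\{x\}$. By (1), it suffices to prove that $d(x,O(T))\ge d(x,O(S))$. This is clear if $x\in O(S)$, so let $x$ lie in a hole $c$ of $S$. It is also clear if $c$ is uncut for $T$.

Suppose that $c$ is cut for $T$. Since $c$ is uncut for $S$, Proposition 3.4(b) shows that $x$ lies in a flank of $c$. Let $c'$ be the child of $c$ that contains $x$.

If $c'$ were cut for $T$, it would be eligible for $T$. It would then be eligible for $S$, because $x\in c'$. By Proposition 3.4(c), $c$ would be split for $S$, a contradiction.

Hence $c'$ is uncut for $T$, and $d(x,O(T))$ is at least the distance from $x$ to the nearer endpoint of $c'$. As $x$ lies in a flank of $c$, this distance is attained at the endpoint shared by $c'$ and $c$. It therefore equals $d(x,O(S))$. ∎

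**Lemma 4.2.** *Bisection is strategyproof.*

*Proof.* If an agent at $x$ misreports, the new set of reports $S'$ contains $S\setminus\{x\}$. By (1), all new facilities lie in $O(S')\subseteq O(S\setminus\{x\})$. By Lemma 4.1, none of them is closer to $x$ than her truthful facility. ∎

The proof allows the agent to submit several reports, so Bisection is also false-name-proof in the sense of [18].

**Lemma 4.3.** *Bisection has maximum cost at most $8\,\mathrm{OPT}^{\max}_K$ and social cost at most $4n\,\mathrm{OPT}^{\mathrm{sum}}_K$.*

*Proof.* Partition $S$ into at most $K$ clusters so that the largest diameter $D$ is as small as possible. In any solution with $K$ facilities, some facility serves a set of diameter at least $D$. Hence $\mathrm{OPT}^{\max}_K\ge D/2$ and $\mathrm{OPT}^{\mathrm{sum}}_K\ge D$. It suffices to show that every agent has cost at most $4D$.

An agent in the menu has cost $0$, so let $x$ lie in a hole $c$. If the cluster of $x$ is not contained in $c$, then an endpoint of $c$ is within distance $D$ of $x$.

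Suppose that the cluster is contained in $c$. If $D<|c|/8$, the other clusters show that $c$ is active, and all the clusters together show that it is not crowded. This is impossible, since $c$ is uncut. So $|c|\le8D$, and the cost of $x$ is at most $|c|/2\le4D$. ∎

## 5 Counting the Facilities: The Proof of Theorem 3.1

It remains to show that Bisection opens at most $K+1$ facilities. This is trivial if $|S|\le K+1$, so we fix a set $S$ with $|S|\ge K+2$.

A cell shorter than the minimum distance between points of $S$ contains at most one of them, and is therefore not active. So there is a shortest active cell. We fix one, call it $P$, and put
$$\delta=|P|/8.$$
A subset of $S$ is *small* if its diameter is less than $\delta$. It is *uniform* if all its points are assigned to the same facility. We first show that a small set costs only one facility on average. We then cover $S$ by $K+1$ sets, each of them small or uniform.

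### 5.1 Leaves

A *leaf* is a maximal cell that is not split. The parent of a leaf is split, and hence active, so every leaf has length at least $|P|/2=4\delta$. Every cell shorter than $P$ lies in a leaf. Thus the points that lie in no leaf, which we call *nodes*, form a discrete set, and the leaves are the open intervals between adjacent nodes.

By Proposition 3.4(c), the children of a leaf are not eligible, and so they are uncut. There are therefore two kinds of leaves.

- An uncut leaf is a hole. Its reports are assigned to its endpoints.
- A cut leaf has no reports in its flanks, and its children are holes. All its reports are assigned to its midpoint.

In both cases, the reports in a leaf form at most two uniform sets. A report at a node is assigned to itself.

**Lemma 5.1.** *Let $Z$ be small and not uniform. Then $Z$ lies in a leaf $c$ that is a hole, and it has a point weakly on each side of the midpoint of $c$. In particular, every point of $Z$ is at distance less than $\delta$ from that midpoint, and $Z\subseteq\mathrm{core}(c)$.*

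*Proof.* Suppose that $Z$ is not contained in a single leaf. Then some node $q$ lies on the path between two, possibly equal, points $y,y'\in Z$. For each $z\in Z$, the node $q$ lies on the path from $z$ to $y$ or on the path from $z$ to $y'$. Hence $d(z,q)<\delta$.

If $z\ne q$, then $z$ lies in a leaf with endpoint $q$, in the flank next to $q$. That leaf is therefore uncut, and $z$ is assigned to $q$. So $Z$ is uniform, a contradiction.

Thus $Z$ lies in a leaf $c$. Since $Z$ is not uniform, $c$ is a hole and $Z$ uses both of its endpoints. The remaining claims follow, using $\delta\le|c|/4$. ∎

### 5.2 Charging the Second Facility

A point of $S$ is *safe* if every small set that contains it is uniform. The next lemma is the main step of the count.

**Lemma 5.2.** *Let $Z$ be small and not uniform. Then some safe point is assigned to one of the two facilities used by $Z$.*

*Proof.* Let $c$ be the leaf given by Lemma 5.1. We look for a safe point that is assigned to an endpoint of $c$.

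**Case I: a flank of $c$ contains a point $w\in S$.** Then $w$ is assigned to an endpoint of $c$. It is safe by Lemma 5.1, because it is not in the core of its leaf.

**Case II: the flanks of $c$ contain no point of $S$.** Since $c$ is uncut, it is not eligible. Its parent $Q$ is split. Put $\lambda=|Q|/8\ge\delta$, and choose a coordinate along $Q$ such that
$$Q=(0,8\lambda),\qquad c=(0,4\lambda),\qquad \mathrm{core}(Q)=(2\lambda,6\lambda).$$
Let $c'=(4\lambda,8\lambda)$ be the other child of $Q$. That $c$ is not eligible means that
$$\nu(S\setminus Q,\lambda)\ge K-1\qquad\text{and}\qquad\nu(S\setminus c,\lambda)\ge K.\tag{2}$$
By Lemma 5.1, $Z$ has a point $z\in(\lambda,2\lambda]$. This point lies outside $\mathrm{core}(Q)$, and its distance from every point outside $Q$ exceeds $\lambda$.

Since $Q$ is not crowded, $S\setminus\mathrm{core}(Q)$ has a cover by at most $K$ sets, each of them a flank of $Q$ or of diameter less than $\lambda$. Call a set of this cover *outer* if it meets $S\setminus Q$. Outer sets are not flanks, so they have diameter less than $\lambda$, and none of them contains $z$. By (2), there are at least $K-1$ of them. The cover thus consists of exactly $K-1$ outer sets and one set containing $z$.

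The set containing $z$ is either the flank $(0,2\lambda]$ or has diameter less than $\lambda$. Either way, it lies in $c$. So the outer sets cover $S\setminus(c\cup\mathrm{core}(Q))$. We now make three observations.

1. *There is a point $w\in S\cap[4\lambda,6\lambda)$.* Otherwise the $K-1$ outer sets would cover $S\setminus c$, contrary to (2).
2. *No point of $S$ lies in $[6\lambda,7\lambda]$.* Such a point would belong to an outer set, although its distance from every point outside $Q$ is at least $\lambda$.
3. *The cell $c'$ is a hole.* The set $S\setminus c'$ contains both $S\setminus Q$ and $z$, so (2) gives $\nu(S\setminus c',\lambda)\ge K$. Also, $Q$ is not rich. Hence $c'$ is not eligible, and so it is uncut, while its parent is split.

The midpoint of $c'$ is $6\lambda$. By observations 1 and 3, $w$ is assigned to $4\lambda$, which is an endpoint of $c$.

If $w=4\lambda$, then $w$ is a node, and it is safe by Lemma 5.1. Otherwise $w\in c'$. By Lemma 5.1, a small set that contains $w$ and is not uniform would have a point in $[6\lambda,6\lambda+\delta)$. Observation 2 excludes this, so $w$ is again safe. ∎

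**Lemma 5.3.** *If $S$ is the union of $p$ sets, each small or uniform, then Bisection opens at most $p$ facilities.*

*Proof.* Each uniform set uses at most one facility. Each remaining set uses two, and by Lemma 5.2, a safe point is assigned to one of these two. A safe point can only belong to uniform members of the cover, so that facility has already been counted. ∎

### 5.3 Covering the Instance

**Lemma 5.4.** *Bisection opens at most $K+1$ facilities.*

*Proof.* By Lemma 5.3, it suffices to cover $S$ by $K+1$ sets, each small or uniform.

If $P$ is not split, then it is a leaf, because its parent is split by Proposition 3.4(c). So $S\cap P$ is the union of at most two uniform sets. Since $P$ is active, $K-1$ small sets cover the rest of $S$.

Now let $P$ be split. Its children are not active, so they are leaves. We distinguish three cases.

**Case I: $P$ is rich.** Then $K-2$ small sets cover $S\setminus P$. Apart from the midpoint of $P$, the reports in each child use at most one facility, namely either the midpoint of that child or an endpoint of $P$. So three uniform sets cover $S\cap P$.

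**Case II: $P$ is not rich, and some child $c$ is eligible.** Then $\nu(S\setminus c,|c|/4)\le K-1$, and $|c|/4=\delta$. So $K-1$ small sets cover $S\setminus c$. Two uniform sets cover the reports in the leaf $c$.

**Case III: neither child is eligible.** Then both children are holes. The reports in $\mathrm{core}(P)$ are assigned to the midpoint of $P$. By the tie-breaking rule, the reports in each flank of $P$ are assigned to the adjacent endpoint of $P$. Since $P$ is not crowded, $S\setminus\mathrm{core}(P)$ is therefore the union of at most $K$ sets, each small or uniform. We add the uniform set $S\cap\mathrm{core}(P)$. ∎

This completes the proof of Theorem 3.1.

## 6 A Lower Bound for Translation-Invariant Set-Based Mechanisms

Bisection relies on a grid that is fixed in advance. We now show that, for set-based mechanisms, no fixed number of facilities makes up for the lack of a coordinate system.

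**Theorem 6.1.** *Let $m\ge1$ and $n\ge3m+4$, and put*
$$\Gamma=4(m+1)^2,\qquad r=\left\lfloor\frac{n-3m-4}{2\Gamma^m}\right\rfloor .$$
*Let $F$ be a set-based, translation-invariant, strategyproof mechanism for $n$ agents on the line that opens at most $m$ facilities. If $F$ has ratio $\rho$ against three facilities for the maximum cost, then*
$$\rho\ \ge\ \frac{2^r}{m(4m+2)}-2 .$$

For fixed $m$, the ratio is thus $2^{\Omega(n)}$. This carries over to the social cost, where we lose a factor $n$, and to every $K\ge3$, where the optimum can only be smaller.

For a set $S$ with $1\le|S|\le n$, let the *image set* $I(S)$ be the closure of the union of the sets $F(T)$ over all $T\supseteq S$ with $|T|\le n$. It shrinks as $S$ grows, and it commutes with translations.

Suppose that $|S|<n$. Place one agent at each point of $S$ and all remaining agents at a point $x$. By a joint deviation, the latter agents can produce any such $T$. Partial group strategyproofness therefore gives
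$$d(x,F(S\cup\{x\}))=d(x,I(S)).\tag{3}$$
Since $F(S\cup\{x\})\subseteq I(S\cup\{x\})\subseteq I(S)$, it follows that
$$I(S\cup\{x\})\text{ contains a point of }I(S)\text{ nearest to }x.\tag{4}$$

A closed interval $[a,b]$ is an *island of $S$ with margin $\lambda>0$* if it meets $I(S)$, while $(a-\lambda,a)$ and $(b,b+\lambda)$ do not. We show that translation invariance forbids short islands, and that the limit on the number of facilities creates them.

**Lemma 6.2.** *If $|S|\le n-m-2$, then every island of $S$ with margin $\lambda$ has length at least $\lambda/(4m+2)$.*

*Proof.* Put $s=\lambda/(2m+1)$, and suppose that $[a,b]$ is such an island with $b-a<s/2$. Let $X$ be an arithmetic progression of $m+1$ points with difference $s$. Since $|F(X)|\le m$, some $x\in X$ has $d(x,F(X))\ge s/2$. By (3), $d(x,I(X))\ge s/2$. Translate $X$ so that $x=a$. Then $I(X)$ misses $[a,b]$.

Now add the points of $X$ to $S$, one at a time. Each $y\in X$ is within $ms+s/2$ of every point of $[a,b]$. Its distance from every point outside $(a-\lambda,b+\lambda)$ is at least $\lambda-ms=(m+1)s$. So the points of the current image set nearest to $y$ lie in $[a,b]$, and by (4), $[a,b]$ remains an island with margin $\lambda$.

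At the end, $I(S\cup X)$ meets $[a,b]$. This contradicts $I(S\cup X)\subseteq I(X)$. ∎

**Lemma 6.3.** *Suppose that $|S|+2\Gamma^m\le n-m-2$, and that $S$ has an island of length $L$ with margin $1$. Then some $S'\supseteq S$ with $|S'|\le|S|+2\Gamma^m$ has an island of length at most $L/2$ with margin $1$.*

*Proof.* Let $[\alpha,\beta]$ be the island. By Lemma 6.2, $L>0$. Put $\ell_j=L\Gamma^{-j}$.

As long as the current image set has a point in $[\alpha,\beta]$ at distance more than $\ell_m/2$ from the current set, add such a point. The added points are more than $\ell_m/2$ apart, so the process stops after at most $2\Gamma^m$ steps. Let $S'$ be the resulting set.

By (4), $I(S')$ still meets $[\alpha,\beta]$. Each point of $I(S')\cap[\alpha,\beta]$ is within $\ell_m/2$ of some $x\in S'$, and then (3) gives $d(x,F(S'))\le\ell_m/2$. So each such point is within $\ell_m$ of a facility of $F(S')$.

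There are at most $m-1$ gaps between consecutive facilities. Choose $j\in\{1,\dots,m\}$ such that no gap has its length in $(\ell_j,\ell_{j-1}]$. The gaps longer than $\ell_{j-1}$ divide the facilities into groups, each of diameter at most $(m-1)\ell_j$. Take a group $G$ that has a facility within $\ell_m$ of a point of $I(S')\cap[\alpha,\beta]$, and let
$$[a,b]=[\min G-\ell_j,\ \max G+\ell_j]\cap[\alpha,\beta].$$
This interval meets $I(S')$, and its length is at most $(m+1)\ell_j\le L/2$.

Consider a point of $I(S')$ outside $[a,b]$. If it lies outside $[\alpha,\beta]$, its distance from $[a,b]$ is at least $1$. Otherwise, it is within $\ell_j$ of another group, and its distance from $[a,b]$ exceeds $\ell_{j-1}-2\ell_j=(\Gamma-2)\ell_j$. Hence $[a,b]$ is an island of $S'$ with margin $\min\{1,(\Gamma-2)\ell_j\}$.

Since $(m+1)(4m+2)<\Gamma-2$, Lemma 6.2 excludes the margin $(\Gamma-2)\ell_j$. So the minimum equals $1$. ∎

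*Proof of Theorem 6.1.* Put $\Lambda=(\rho+1)m+1$ and
$$S_0=\{0,1,\dots,m\}\cup\{\Lambda,\Lambda+1,\dots,\Lambda+m\}.$$
Each of the two blocks has a point at distance at least $1/2$ from $F(S_0)$, and so, by (3), from $I(S_0)$. Call these points $x<x'$.

Let $z=(\Lambda+m)/2$. Three facilities can serve $S_0\cup\{z\}$ with maximum cost $m/2$. Hence $F(S_0\cup\{z\})$ has a facility within $\rho m/2$ of $z$, that is, in $[m+\frac12,\Lambda-\frac12]$. So $[x+\frac12,x'-\frac12]$ is an island of $S_0$ with margin $1$ and length at most $(\rho+2)m$.

Since $|S_0|+2\Gamma^m r\le n-m-2$, we can apply Lemma 6.3 $r$ times and then apply Lemma 6.2. This gives $(\rho+2)m/2^r\ge1/(4m+2)$. ∎

The assumption that $F$ is set-based cannot simply be dropped. Open a facility at the report of agent 1, and run Bisection with that point as the origin. Agent 1 has cost $0$, and no other agent can move the origin. This mechanism is therefore strategyproof and translation-invariant, and it has the ratios of Theorem 3.1 with $K+2$ facilities. It is not anonymous.

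## 7 One Extra Facility in More General Metrics

A *finite network* is a connected finite graph with positive edge lengths and the shortest-path metric. Agents and facilities may lie anywhere on the edges.

**Theorem 7.1.** *For every finite network, there is a constant $C$ such that for all $K\ge2$ and all $n$, some set-based strategyproof mechanism opens at most $\max\{K+1,C\}$ facilities and has the ratios of Theorem 3.1. In particular, $K+1$ facilities suffice when $K\ge C-1$.*

*Proof.* Let $L$ be one third of the shortest edge length. Divide each edge of length $\ell$ into $\lfloor\ell/L\rfloor$ equal edges. The resulting graph is simple and its edge lengths lie in $[L,2L)$, so each edge is isometric to an interval. Let $C$ be its number of vertices plus its number of edges.

The cells are now the open edges and the intervals obtained from them by repeated halving. An edge has no parent, and we declare it always eligible. If an edge is a hole, a tie at its midpoint is broken in a fixed way. All other definitions stay the same.

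Proposition 3.4(a)–(c) still holds, where the statement about parents applies to cells that have one. Part (d) was needed only to ensure that holes, leaves and an active cell exist. Holes and leaves now exist automatically. Lemmas 4.1–4.3 hold with the same proofs, because every path that leaves a cell passes through one of its endpoints.

We turn to the number of facilities, and again assume that $|S|\ge K+2$. If no cell is active, the leaves are the edges. Every facility is then a vertex or the midpoint of an edge, so there are at most $C$ facilities.

Otherwise, choose $P$ and $\delta$ as in Section 5. Three points of that section need to be checked.

- Every leaf still has length at least $4\delta$. Indeed, a leaf without a parent has length at least $L>|P|/2$.
- In Lemma 5.1, take the node $q$ on a shortest path between $y$ and $y'$. The open ball of radius $2\delta$ around $q$ consists of segments that meet only at $q$. It contains every shortest path from $y$ or $y'$ to a point of $Z$. So the argument for stars applies inside this ball.
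- In Case II of Lemma 5.2, the cell $c$ is not eligible. Hence it is not an edge, and its parent exists.

The rest of Section 5 applies unchanged and gives at most $K+1$ facilities. ∎

## 8 Discussion and Open Problems

For anonymous deterministic mechanisms on the line and $K\ge3$, the best ratio for the maximum cost drops from unbounded to at most $8$ when one facility is added. We do not know the optimal constant. We also do not know whether the social cost ratio with $K+1$ facilities can be sublinear in $n$.

It would be interesting to know whether one extra facility is enough for group strategyproofness, and whether Theorem 6.1 extends from set-based mechanisms to all anonymous ones. Finally, the constant $C$ in Theorem 7.1 depends on the network. We leave open whether $K+1$ facilities suffice on every tree for every $K$.

## References

1. A. Anagnostopoulos, R. Bent, E. Upfal, P. Van Hentenryck. A simple and deterministic competitive algorithm for online facility location. *Information and Computation*, 2004.
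2. H. Aziz, S. Mackenzie, M. Suzuki. Anchoring for truthfulness: The Random-Anchor Volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
3. S. Barberà, B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
4. I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen, Z. Tan. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. *WINE*, 2016.
5. D. Fotakis, P. Patsilinakos. Strategyproof facility location in perturbation stable instances. arXiv:2107.11977, 2021.
6. D. Fotakis, C. Tzamos. Winner-imposing strategyproof mechanisms for multiple facility location games. *WINE*, 2010.
7. D. Fotakis, C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014. Section numbers refer to arXiv:1207.0935.
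8. D. Fotakis, C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica*, 2016.
9. E. J. Fullerton, Z. Hu, C. G. Plaxton. Constant-approximate and constant-strategyproof two-facility location. arXiv:2507.04485, 2025.
10. I. Golomb, C. Tzamos. Truthful facility location with additive errors. arXiv:1701.00529, 2017.
11. R. Gomes, S. Klumper, G. Schäfer, J. Schlöter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196, 2026.
12. J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
13. P. Lu, Z. Luo, J. Zhang. Design and characterization of strategy-proof mechanisms for two-facility game on a line. arXiv:2404.06252, 2024.
14. P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
15. M. Ma, B. Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.
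16. H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
17. A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.
18. T. Todo, A. Iwasaki, M. Yokoo. False-name-proof mechanism design without money. *AAMAS*, 2011.
19. T. Walsh. Strategy proof mechanisms for facility location with capacity limits. arXiv:2009.07986, 2020.
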